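# Online Regression beyond the Breakdown Point: Distribution-Free List Prediction in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online linear regression with adversarial covariates can be made robust to Huber contamination when fewer than half of the responses are outliers. Beyond that level no single prediction can be accurate, and recovering a short list of regression vectors is intractable in general. We show that a short list of *predictions* can still be learned efficiently. Suppose that each response lies within $\sigma$ of the true regression value with conditional probability at least $\alpha$, and is otherwise arbitrary. For every fixed $\alpha,\varepsilon>0$, we give a polynomial-time online algorithm that outputs $\lfloor1/\alpha\rfloor$ numbers per round. After polynomially many rounds, the best of them has average squared error at most $(1+\varepsilon)\sigma^2$, whatever the range of the regression function. The list size and the constant are both optimal. When the noise is small, the exponent of the running time is $O(1/\alpha)$. We prove a statistical query lower bound with an exponent of the same order. It also raises the exponent in the known lower bound for list-decodable linear regression from order $1/\sqrt\alpha$ to order $1/\alpha$.

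*Keywords*: Huber contamination; online regression; list-decodable learning; calibration; statistical queries.

## 1 Introduction

Online linear regression is a basic tool of sequential decision making, where covariates often depend on the learner's own past behavior. Most robust regression algorithms nevertheless require independent covariates from a well-spread distribution. Chen, Koehler, Moitra and Yau (2021) removed this requirement. In their model an adversary chooses the covariates, and each response is replaced by an arbitrary value with probability $\eta$. They asked whether an efficient learner can reach an average error that depends on the noise level but not on the range $R$ of the regression function. They showed that it can when $\eta<1/2$.

Their theory stops at $\eta=1/2$, for two reasons. At that level the responses may come from a balanced mixture of two linear models, and no learner can tell which is the true one. Moreover, finding the two regression vectors is NP-hard even without noise (Yi, Caramanis and Sanghavi, 2014).

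The standard response to a majority of outliers is list decoding, in which the learner returns a few candidate parameters. For regression, the known algorithms need independent covariates whose anti-concentration has a sum-of-squares certificate. Some anti-concentration is necessary for a short list of parameters to exist at all (Karmalkar, Klivans and Kothari, 2019). This leaves the following question.

> When most responses are outliers and the covariates are adversarial, can a polynomial-time learner still locate the clean response, up to a short list, with an error that does not depend on $R$?

We answer it affirmatively at every fixed contamination level below one. The learner outputs a list of values for the current covariate and never commits to a list of regression vectors. Let $\alpha$ be a lower bound on the probability that a response is within $\sigma$ of the truth. Our contributions are as follows.

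- **Optimal list size and error.** With $\lfloor1/\alpha\rfloor$ predictions per round, our algorithm has cumulative squared error $(1+\varepsilon)\sigma^2T+\sigma^2\,\mathrm{poly}(R/\sigma)$ over $T$ rounds. The bound does not involve the dimension. A shorter list forces error of order $R^2T$, and at this list size no algorithm improves on $\sigma^2T$.
- **A smaller exponent for small noise.** The degree of the polynomial above grows quickly as $\alpha$ decreases. When the noise is small, a second construction keeps the optimal list size and has an exponent linear in $1/\alpha$.
- **A lower bound on the exponent.** In dimension $d$, statistical query algorithms need tolerance $d^{-\Omega(1/\alpha)}$ or $e^{\Omega(\sqrt d)}$ queries. This holds with uncorrupted Gaussian covariates and arbitrarily small noise, for lists of predictions and for lists of parameters.

### 1.1 Related Works

The closest work is Chen et al. (2021), whose model and notion of clean regret we extend to lists. For $\eta$ bounded away from $1/2$ and centered sub-Gaussian noise of scale $s$, they obtain regret $O(s^2\eta^2\log(1/\eta)T)+o(T)$. That is smaller than our bound when $\eta$ is small, and our results are aimed at $\eta\ge1/2$. Diakonikolas, Park and Tzamos (2021) recover a noiseless linear function under weak covariate assumptions, also for $\eta<1/2$.

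List-decodable estimation was developed by Charikar, Steinhardt and Valiant (2017). Karmalkar et al. (2019) and Raghavendra and Yau (2020) solve the regression problem in time $d^{\mathrm{poly}(1/\alpha)}$ for certifiably anti-concentrated covariates. They tolerate corrupted covariates and return parameters, so their guarantees and ours are incomparable. Das et al. (2023) use batches of samples from a common source. Diakonikolas, Kane, Pensia, Pittas and Stewart (2021) proved a statistical query lower bound with tolerance $d^{-\Omega(1/\sqrt\alpha)}$. Learning with lists of predictions has been studied through combinatorial dimensions (Moran et al., 2023; Pabbaraju and Sarmasarkar, 2025). We know of no earlier polynomial-time, range-free guarantee for a majority of outliers with arbitrary covariates.

Several of our tools are borrowed. The online reduction is a form of Blackwell (1956) approachability and of kernel defensive forecasting (Vovk, Takemura and Shafer, 2005); see also Foster and Hart (2021) and Gupta et al. (2022). Its inner loop solves a game by multiplicative weights (Freund and Schapire, 1999). Polynomial lifts of mixtures appear in Vidal, Ma and Sastry (2005), and polynomial reweightings in Barak, Kothari and Steurer (2017). Lemma 3 resembles the analysis of conjugate gradients for clustered eigenvalues (Axelsson and Lindskog, 1986). Lemma 4 uses a regularized form of Tyler's (1987) scatter estimator (Sun, Babu and Palomar, 2014), which is related to radial isotropy (Forster, 2002; Hardt and Moitra, 2013).

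The passage from moment matching to query lower bounds follows Diakonikolas, Kane and Stewart (2017); see also Diakonikolas, Kane, Ren and Sun (2023) and Damian et al. (2024). The new ingredients are the two polynomial certificates of Section 3 and the hard instance of Section 4.

### 1.2 Paper Organization and Notations

Section 2 states the model and its information-theoretic limits. Section 3 gives the algorithm and its guarantees, Section 4 the computational lower bound, and Section 5 some open questions. The proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm and $\mathrm{dist}(u,L)=\min_{a\in L}|u-a|$. Constants in $O(\cdot)$ and degrees in $\mathrm{poly}(\cdot)$ are universal from here on. Running times count arithmetic operations on real numbers.

## 2 Online List Prediction with a Majority of Outliers

An unknown vector $w^*\in\mathbb R^d$ is fixed. In round $t$ an adversary reveals $x_t\in\mathbb R^d$, the learner outputs a nonempty set $L_t\subset\mathbb R$ of at most $k$ numbers, and then a response $y_t$ is revealed. We put

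$$
f_t=\langle w^*,x_t\rangle,\qquad D_t=\mathrm{dist}(f_t,L_t),\qquad \mathrm{Reg}_T=\sum_{t=1}^TD_t^2 .
$$

For $k=1$ this is the clean regret of Chen et al. (2021). Let $\mathcal F_t$ contain $x_t$ and everything that happened before round $t$. The learner's randomization in round $t$ is independent of $\mathcal F_t$.

**Condition 1.** $\|w^*\|\le R$, and $\|x_t\|\le1$ for all $t$.

**Condition 2.** $\mathbb P(|y_t-f_t|\le\sigma\mid\mathcal F_t)\ge\alpha$ almost surely for all $t$.

The learner knows $R$, $\sigma$ and $\alpha$. Condition 2 needs no centering or moments, so it covers contamination, heavy tails and bounded misspecification together. The outliers may depend on the whole history and on $L_t$.

The following proposition identifies the best list size and error that one can hope for.

**Proposition 1.** *Let $d=1$ and $x_t=1$. Consider any randomized learner with list size $k$.*

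*(a) If $(k+1)\alpha\le1$, there is an instance satisfying Conditions 1 and 2 with $\sigma=0$ on which $\mathbb E\,\mathrm{Reg}_T\ge R^2T/(k^2(k+1))$.*

*(b) If $k\alpha\le1$ and $R\ge4k\sigma$, there is an instance satisfying Conditions 1 and 2 on which $\mathbb E\,\mathrm{Reg}_T\ge\sigma^2T$.*

In view of (a), our upper bounds assume that

$$
\gamma:=\alpha-\frac1{k+1}>0 .
$$

The smallest such $k$ is $\lfloor1/\alpha\rfloor$, and part (b) applies to it.

## 3 A Calibration Method for List Prediction

If the conditional law of $y_t$ were known, the learner could output its quantiles of levels $1/(k+1),\dots,k/(k+1)$. Every interval of probability more than $1/(k+1)$ contains one of them, so $D_t\le\sigma$. This law cannot be learned, because the outliers are arbitrary. Instead, we produce forecasts of it that pass a family of polynomial tests.

Choose a spacing $h>0$, an integer $n\ge R/h$ and a radius $r\ge\sigma/h+1/2$. Let $\mathcal Y=\{-n,\dots,n\}$ and $u_t=f_t/h\in[-n,n]$. Let $\tilde y_t$ be a point of $\mathcal Y$ nearest to $y_t/h$. Condition 2 gives

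$$
\mathbb P(|\tilde y_t-u_t|\le r\mid\mathcal F_t)\ge\alpha. \tag{1}
$$

For a distribution $Q$ on $\mathcal Y$ and a nonnegative function $P(u,y)$, define the *margin*

$$
\mathcal M_Q[P](u)=\alpha\min_{y\in\mathcal Y:\,|y-u|\le r}P(u,y)-\sum_{y\in\mathcal Y}Q(y)P(u,y).
$$

One can view $P(u,\cdot)$ as a bet on the response, bought at its price under the forecast $Q$. If the clean value is $u$, then by (1) the expected profit is at least the margin, whatever the outliers do.

**Definition.** A *certificate* of degree $m$, height $B\ge1$ and slack $\kappa\in[0,1]$ for a loss $\ell:[0,\infty)\to[0,\infty)$ assigns to each $Q$ a nonempty list $L_Q\subset\mathcal Y$ of size at most $k$ and a function $P_Q$ with the following properties.

1. Each $P_Q(\cdot,y)$ is a polynomial of degree at most $m$ with values in $[0,B]$ on $[-n,n]$.
2. For all $u\in[-n,n]$, we have $\mathcal M_Q[P_Q](u)\ge\ell(\mathrm{dist}(u,L_Q))-\kappa$.

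Thus the truth makes a profit whenever the list misses it. The algorithm chooses forecasts against which no linear regressor makes a large total profit. Define the centered score

$$
q_Q(u,y)=P_Q(u,y)-\sum_{y'}Q(y')P_Q(u,y').
$$

For a polynomial $q(u)=\sum_{j=0}^m\hat q_j(u/n)^j$, define $\Phi(x,q)=(\hat q_j\,x^{\otimes j})_{j=0}^m$. This map is linear in $q$, and

$$
\langle\Phi(x,q),\Phi(x',q')\rangle=\sum_{j=0}^m\hat q_j\hat q'_j\langle x,x'\rangle^j. \tag{2}
$$

---

**Algorithm 1: Calibrated list prediction**

**Input:** a grid $(h,n)$ and a certificate of degree $m$ and height $B$.

Set $G=3^mB$ and $\Theta_0=0$. For $t=1,2,\dots$:

1. Receive $x_t$. Set $I_t=\lceil5t\log(2n+1)\rceil$ and $\zeta_t=1/(5G^2t)$. Let $Q_{t,1}$ be uniform on $\mathcal Y$.
2. For $i=1,\dots,I_t$ and $y\in\mathcal Y$, compute
$$
\Gamma_{t,i}(y)=\big\langle\Theta_{t-1},\Phi(x_t,q_{Q_{t,i}}(\cdot,y))\big\rangle,\qquad Q_{t,i+1}(y)=Q_{t,i}(y)\big(1+\zeta_t\Gamma_{t,i}(y)\big).
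$$
3. Draw $i_t$ uniformly from $\{1,\dots,I_t\}$ and **output** $L_t=h\,L_{Q_{t,i_t}}$.
4. Observe $y_t$. Set $\bar q_t=I_t^{-1}\sum_{i=1}^{I_t}q_{Q_{t,i}}(\cdot,\tilde y_t)$ and $\Theta_t=\Theta_{t-1}+\Phi(x_t,\bar q_t)$.

---

By (2), the tensors are never formed. It suffices to store the pairs $(x_s,\bar q_s)$, so the algorithm also applies to kernel regression. Round $t$ takes $O(td)+t\,\mathrm{poly}(n,m)$ operations and $I_t$ evaluations of the certificate.

**Proposition 2.** *Under Conditions 1 and 2, Algorithm 1 is well defined. For every $T$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\sum_{t=1}^T\ell(D_t/h)\le\kappa T+6\cdot4^mB\sqrt{T\log(e/\delta)} .
$$

### 3.1 Range-Free Regret

The natural bet is the indicator of $|y-u|\le r$. Approximating it uniformly on $[-n,n]$ takes a degree that grows polynomially with $R/\sigma$, and Proposition 2 would then give an exponential bound. Our main construction is a certificate whose degree does not depend on $R/\sigma$.

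**Theorem 3.** *Suppose Conditions 1 and 2 hold with $0<\sigma\le R$, and let $\gamma>0$ and $\varepsilon\in(0,1]$. There are a constant $C\le(2/\varepsilon)^{O(1/\gamma)}$, depending only on $\varepsilon$ and $\gamma$, and an explicit certificate for which Algorithm 1 has the following guarantee. For every $T$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\sum_{t=1}^TD_t^2\,\mathbf 1\{D_t>(1+\varepsilon)\sigma\}\le\varepsilon^2\sigma^2T+\sigma^2\Big(\frac{2R}\sigma\Big)^{C}\log\frac e\delta , \tag{3}
$$

*and consequently*

$$
\mathrm{Reg}_T\le(1+4\varepsilon)\sigma^2T+\sigma^2\Big(\frac{2R}\sigma\Big)^{C}\log\frac e\delta . \tag{4}
$$

*Round $t$ takes $O(td)+t\,\mathrm{poly}(k,C,R/\sigma)$ operations.*

For $k=\lfloor1/\alpha\rfloor$, the first term of (4) matches Proposition 1(b) up to the factor $1+4\varepsilon$. The second term does not depend on $T$ or $d$.

The list $L_Q$ consists of the $k$ quantiles described above. To build the bet, we cut the line at a bounded number of finer quantiles of $Q$, called anchors. Each gap between anchors has small forecast probability, so a bet on the gap containing $u$ is profitable unless $u$ is close to an anchor. A telescoping identity implements this bet with a degree that does not depend on the lengths of the gaps. The remaining values of $u$ lie in a bounded number of short intervals. A polynomial of bounded degree can suppress these intervals, however far apart they are.

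**Corollary 4.** *Assume Condition 1. Suppose that, given $\mathcal F_t$, the response equals $f_t+\xi_t$ with probability at least $1-\eta$, where $\eta\in[0,1)$. Put*

$$
k=\Big\lfloor\frac1{1-\eta}\Big\rfloor,\qquad\gamma_0=1-\eta-\frac1{k+1}.
$$

*If $\xi_t$ is conditionally $s^2$-sub-Gaussian, set $\sigma^2=2s^2\log(4/\gamma_0)$. If only $\mathbb E[|\xi_t|^p\mid\mathcal F_t]\le s^p$ for some $p>0$, set $\sigma=s(2/\gamma_0)^{1/p}$. When $0<\sigma\le R$, lists of size $k$ achieve*

$$
\mathrm{Reg}_T\le2\sigma^2T+\sigma^2(2R/\sigma)^{C(\eta)}\log(e/\delta)
$$

*with probability at least $1-\delta$, in polynomial time for each fixed $\eta$.*

At $\eta=1/2$, for example, two predictions per round reach average error $O(s^2)$ under sub-Gaussian noise. The algorithm does not depend on $w^*$. For a mixture of regressions, the guarantee therefore applies to each component that satisfies Condition 2.

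### 3.2 A Linear Exponent for Small Noise

When the noise is small compared with the desired accuracy, a certificate of degree $2k$ is enough.

**Theorem 5.** *There is a universal constant $c_0$ with the following property. Let $\gamma>0$, $\varepsilon\in(0,1]$ and $W=\gamma^{-2}(2/\varepsilon)^{c_0k}$. Suppose Conditions 1 and 2 hold with $0\le\sigma\le R/W$. There is an explicit certificate for which Algorithm 1 satisfies*

$$
\mathrm{Reg}_T\le5\varepsilon^2R^2T
$$

*with probability at least $1-\delta$, whenever $T\ge W^2\log(e/\delta)$. Round $t$ takes $O(td)+t\,\mathrm{poly}(W)$ operations.*

The proof maps each possible response $y$ to $(1,y,\dots,y^k)$ and seeks a linear transformation that makes the directions of these vectors isotropic under $Q$. In isotropic position, the mean squared cosine with any fixed vector is $1/(k+1)$. The inliers alone contribute $\alpha$ in the direction of the truth, so a bet on the squared cosine is profitable when $\gamma>0$. Isotropy can fail because of heavy atoms of $Q$. We handle this by regularization and place the list where the transformation degenerates.

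## 4 A Statistical Query Lower Bound

A statistical query (SQ) algorithm (Kearns, 1998) accesses the law of $(x,y)$ by submitting functions $\phi(x,y)\in[-1,1]$. It receives each expectation up to an adversarial error of size at most $\tau$, called the tolerance.

**Theorem 6.** *Let $\alpha\le1/9$, $b=\lfloor1/(9\alpha)\rfloor$ and $d\ge d_0(\alpha)$. Let $\xi$ have any bounded density. There are distributions $\mathbb P_v$, indexed by unit vectors $v\in\mathbb R^d$, under which $x\sim N(0,I_d)$ and the conditional law of $y$ given $x$ is a mixture that gives weight $\alpha$ to the law of $\langle v,x\rangle+\xi$.*

*Suppose that an SQ algorithm solves one of the following tasks with probability at least $2/3$, for every $v$.*

*(a) For some fixed $k\ge1$, output a map $\mathcal L$ from covariates to lists of size at most $k$ with $\mathbb E_x\,\mathrm{dist}(\langle v,x\rangle,\mathcal L(x))^2<1/(200k^2)$.*

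*(b) Output at most $e^{d/4}$ vectors, one of which is within distance $1/2$ of $v$.*

*Then it uses a tolerance smaller than $5d^{-b/8}$ or makes at least $\frac12e^{\sqrt d/16}$ queries.*

With Gaussian $\xi$, task (b) is list-decodable linear regression. The theorem improves the exponent of Diakonikolas, Kane, Pensia, Pittas and Stewart (2021) from order $1/\sqrt\alpha$ to order $1/\alpha$, and it corrupts only the responses.

**Remark 1 (Comparison with Theorem 5).** The bound does not depend on the noise level, so we may take $\xi$ uniform on an arbitrarily short interval around zero. Divide each sample $(x,y)$ by $\max(1,\|x\|)$ and apply Theorem 5 with $R=1$, $k=\lceil2/\alpha\rceil$ and $\delta=\varepsilon^2$. Freezing the algorithm at a uniformly random round gives a list predictor with expected squared error at most $9\varepsilon^2$ on the rescaled data. By Cauchy–Schwarz, its expected squared error on the original scale is $O(d\varepsilon)$. Taking $\varepsilon$ to be a small multiple of $1/(dk^2)$ solves task (a) with $(d/\alpha)^{O(1/\alpha)}$ samples and operations. The upper and lower exponents thus have the same order.

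## 5 Concluding Remarks

Distribution-free regression remains tractable at every fixed contamination level if the learner may output a list of predictions. The list size $\lfloor1/\alpha\rfloor$ is necessary and sufficient, and the optimal average error $\sigma^2$ can be approached in polynomial time.

Two questions remain. First, the exponent in Theorem 3 is exponential in $1/\gamma$, and our lower bound matches only the small-noise exponent of Theorem 5. We do not know whether error $O(\sigma^2)$ is attainable with an exponent polynomial in $1/\alpha$. Second, our upper bounds concern predictions with uncorrupted covariates. They do not show that parameters can be list-decoded in time $d^{O(1/\alpha)}$.

## Appendix

### A.1 Technical Lemmas

For a distribution $Q$ on $\mathcal Y$ and an integer $M\ge2$, let $\mathcal C_M(Q)$ be the set of quantiles

$$
c^{(i)}=\min\{y\in\mathcal Y:Q((-\infty,y])\ge i/M\},\qquad1\le i\le M-1 .
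$$

**Lemma 1.** *Every interval disjoint from $\mathcal C_M(Q)$ has $Q$-probability at most $1/M$.*

*Proof.* Put $c^{(0)}=-\infty$ and $c^{(M)}=\infty$. The interval lies in some $(c^{(i)},c^{(i+1)})$. This set has probability $Q(y<c^{(i+1)})-Q(y\le c^{(i)})\le(i+1)/M-i/M$. ∎

**Lemma 2 (Gap polynomials).** *Let $c_1<\dots<c_J$ be integers, with $1\le J\le M$. Let $U_0,\dots,U_J$ be the components of their complement in $\mathbb R$, from left to right. There are polynomials $H_0,\dots,H_J\ge0$ of degree at most $2M$ whose sum $S$ satisfies:*

*(a) $S\le2H_i$ on $U_i$;*

*(b) $0<S(u)\le8(1+2|u-z|)^{2M}S(z)$ for all $u,z\in\mathbb R$.*

*Proof.* Let $\Pi(u)=\prod_j(u-c_j)$. Put $a_j(u)=1/(u-c_j)$ for $1\le j\le J$, and $a_0=a_{J+1}=0$. Define

$$
H_i=\Pi^2\,(a_i-a_{i+1})^2 .
$$

The poles cancel, so $H_i$ is a polynomial of degree at most $2J-2$. For $u\in U_i$ we have

$$
0=a_0\le a_1\le\dots\le a_i,\qquad a_{i+1}\le\dots\le a_{J+1}=0 .
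$$

Telescoping gives $\sum_{j\ne i}|a_j-a_{j+1}|=a_i-a_{i+1}$. Hence $\sum_{j\ne i}H_j\le H_i$, which proves (a).

Let $d_1(u)\le\dots\le d_J(u)$ be the sorted distances from $u$ to the points $c_j$. On $U_i$, the quantity $a_i-a_{i+1}=|a_i|+|a_{i+1}|$ lies in $[1/d_1,2/d_1]$. Since $H_i\le S\le2H_i$ there,

$$
\prod_{j\ge2}d_j(u)^2\le S(u)\le8\prod_{j\ge2}d_j(u)^2 .
$$

By continuity this holds for all $u$. Each $d_j$ is 1-Lipschitz. Also $d_j\ge1/2$ for $j\ge2$, because the $c_j$ are distinct integers. So $d_j(u)\le(1+2|u-z|)\,d_j(z)$ for $j\ge2$, and (b) follows. ∎

**Lemma 3 (Localization).** *Let $r\ge2$ and $N\ge1$ be integers, and put $K=2(6r)^6$. Let $\mathcal C$ be a nonempty set of at most $M$ points and let $z\in\mathbb R$. Define*

$$
E_z=\{u:\mathrm{dist}(u,\mathcal C)\le r,\ |u-z|>1\}.
$$

*There is a polynomial $p_z\ge0$ of degree at most $N(2K+1)^M$ such that:*

*(a) $p_z(u)\ge1$ if $|u-z|\le1/2$;*

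*(b) $p_z(u)\le\max(2,|u-z|)^{-N}$ if $u\in E_z$;*

*(c) $p_z(u)\le\max(2,|u-z|)^{\deg p_z}$ for all $u$.*

*Proof.* Label the points $c_1,\dots,c_J$ of $\mathcal C$ so that $b_j=|c_j-z|+r$ is nondecreasing. Note that $b_j\ge2$. Define

$$
\theta_j(u)=\frac{b_j^2-(u-z)^2}{b_j^2-1/4},\qquad e_j=NK(2K+1)^{j-1},\qquad p_z=\prod_{j=1}^J\theta_j^{\,e_j}.
$$

Each $e_j$ is even, so $p_z\ge0$. Summing the geometric series gives

$$
2\sum_{j<l}e_j=N\big((2K+1)^{l-1}-1\big)=e_l/K-N, \tag{5}
$$

and likewise $\deg p_z=N((2K+1)^J-1)$.

Write $\Delta=|u-z|$. If $\Delta\le1/2$, then $1\le\theta_j\le16/15$. If $1/2\le\Delta\le b_j$, then $0\le\theta_j\le1$. If $\Delta>b_j$, then $|\theta_j|\le\Delta^2$. These facts give (a) and (c).

For (b), take $u\in E_z$ and choose $l$ with $|u-c_l|\le r$. Then $\Delta>1$ and $b_l-2r\le\Delta\le b_l$, so

$$
0\le\theta_l(u)\le\min\Big\{1-\frac3{4b_l^2},\ \frac{6r}{b_l}\Big\}.
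$$

We claim that $\theta_l(u)^K\le1/b_l$. If $b_l\ge36r^2$, the second bound gives $\theta_l\le b_l^{-1/2}$. Otherwise $K\ge2b_l^3$, and the first bound gives $\theta_l^K\le\exp(-b_l)\le1/b_l$. This proves the claim.

The factors with $j>l$ lie in $[0,1]$, and those with $j<l$ are at most $b_l^2$ in absolute value. By (5),

$$
p_z(u)\le b_l^{\,2\sum_{j<l}e_j-e_l/K}=b_l^{-N}.
$$

Since $b_l\ge\max(2,\Delta)$, this proves (b). ∎

**Lemma 4 (Regularized scatter).** *Let $\gamma=\alpha-1/(k+1)>0$ and $\lambda\in(0,1]$. Let $V$ be a finitely supported random vector in the unit ball of $\mathbb R^{k+1}$. In $O(k\gamma^{-1}\log(2k/\lambda))$ iterations one can compute a matrix $0\prec A\preceq I$ such that*

$$
\Sigma(A):=\mathbb E\frac{VV^\top}{\lambda+V^\top AV}\preceq\Big(\alpha-\frac\gamma3\Big)A^{-1},\qquad\operatorname{tr}A\ge\frac{(k+1)\gamma}3 .
$$

*Proof.* Put $\beta=1/(k+1)+\gamma/3\le1$. Let $A_0=I$ and

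$$
A_{i+1}^{-1}=I+\beta^{-1}\Sigma(A_i).
$$

We have $A_1\preceq A_0$, and $\Sigma$ reverses the semidefinite order. By induction, $A_{i+1}\preceq A_i$ for all $i$. Also $A_i^{-1}\preceq(1+1/(\beta\lambda))I$. Within the stated number of iterations we therefore reach an index with $\det A_i\le(1+\gamma/3)\det A_{i+1}$. Set $A=A_i$.

The eigenvalues of $A^{1/2}A_{i+1}^{-1}A^{1/2}$ are at least one, and their product is at most $1+\gamma/3$. Hence

$$
\Sigma(A)\preceq\beta A_{i+1}^{-1}\preceq\beta(1+\gamma/3)A^{-1}\preceq(\alpha-\gamma/3)A^{-1}.
$$

Next, $\operatorname{tr}(A_{i+1}\Sigma(A))\le\operatorname{tr}(A\Sigma(A))\le1$, so

$$
k+1=\operatorname{tr}A_{i+1}+\beta^{-1}\operatorname{tr}(A_{i+1}\Sigma(A))\le\operatorname{tr}A+\beta^{-1}.
$$

Finally, $k+1-\beta^{-1}=(k+1)\gamma/(3\beta)\ge(k+1)\gamma/3$. ∎

### A.2 Proof of Results in Section 2

*Proof of Proposition 1.* In each part the responses are i.i.d. from a single law that is consistent with several values of $w^*$. It suffices to bound the loss of an arbitrary list, averaged over those values.

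(a) Let $y_t$ be uniform on $k+1$ points of $[-R,R]$ with spacing $2R/k$. Each of these points is a valid $w^*$. The open balls of radius $R/k$ around them are disjoint, so a list of size $k$ misses one ball. The average loss is at least $(R/k)^2/(k+1)$.

(b) We may assume $\sigma>0$. Let $y_t$ be uniform on $k$ centers $a_1,\dots,a_k$, placed symmetrically around zero with spacing $8\sigma$. All $2k$ points $a_j\pm\sigma$ are valid values of $w^*$.

Let $n_j$ be the number of list points in $(a_j-4\sigma,a_j+4\sigma)$. List points outside this interval are at distance at least $3\sigma$ from $a_j\pm\sigma$. The combined loss at $a_j\pm\sigma$ is therefore at least $18\sigma^2$ if $n_j=0$, and at least $2\sigma^2$ if $n_j=1$. In every case it is at least $2\sigma^2(2-n_j)$. Since $\sum_jn_j\le k$, the total over the $2k$ points is at least $2k\sigma^2$. ∎

### A.3 Proof of Results in Section 3

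*Proof of Proposition 2.*

**Step 1: size of the features.** Bernstein's lemma states that a polynomial of degree at most $m$ bounded by $B$ on $[-1,1]$ is bounded by $\rho^mB$ on and inside the ellipse with foci $\pm1$ whose semi-axes sum to $\rho$. For $\rho=1+\sqrt2$, this region contains the unit circle. By Parseval's identity, $|q|\le B$ on $[-n,n]$ therefore implies $\|\hat q\|\le3^mB$. All scores and their averages satisfy $|q|\le B$. So every feature used by the algorithm has norm at most $G$.

**Step 2: size of the state.** We show by induction that $\|\Theta_t\|^2\le5G^2t$. Assume this for $t-1$. Whenever $Q_{t,i}$ is a distribution,

$$
|\Gamma_{t,i}(y)|\le G^2\sqrt{5t},\qquad|\zeta_t\Gamma_{t,i}(y)|\le\tfrac12,\qquad\sum_yQ_{t,i}(y)\Gamma_{t,i}(y)=0 .
$$

The last identity holds because the score is centered and $\Phi$ is linear. It follows that $Q_{t,i+1}$ is again a distribution.

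For each $y$ we have $Q_{t,I_t+1}(y)\le1$, and hence

$$
\sum_{i=1}^{I_t}\log\big(1+\zeta_t\Gamma_{t,i}(y)\big)\le\log(2n+1).
$$

Using $\log(1+a)\ge a-a^2$ for $|a|\le1/2$, we obtain

$$
\frac1{I_t}\sum_{i=1}^{I_t}\Gamma_{t,i}(y)\le\frac{\log(2n+1)}{\zeta_tI_t}+5\zeta_tG^4t\le2G^2 .
$$

At $y=\tilde y_t$ the left side equals $\langle\Theta_{t-1},\Phi(x_t,\bar q_t)\rangle$. Thus $\|\Theta_t\|^2\le\|\Theta_{t-1}\|^2+4G^2+G^2$, which completes the induction.

**Step 3: total score of the truth.** Let $\Theta^*=\big((w^*/(nh))^{\otimes j}\big)_{j=0}^m$. Its norm is at most $\sqrt{m+1}$, and $\langle\Theta^*,\Phi(x_t,q)\rangle=q(u_t)$. On every sample path,

$$
\sum_{t=1}^T\bar q_t(u_t)=\langle\Theta^*,\Theta_T\rangle\le G\sqrt{5(m+1)T}\le3\cdot4^mB\sqrt T. \tag{6}
$$

**Step 4: from scores to losses.** The value $u_t$ and the forecasts $Q_{t,i}$ are $\mathcal F_t$-measurable. By (1), the nonnegativity of $P_Q$, and the certificate inequality,

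$$
\mathbb E[\bar q_t(u_t)\mid\mathcal F_t]\ge\frac1{I_t}\sum_{i=1}^{I_t}\mathcal M_{Q_{t,i}}[P_{Q_{t,i}}](u_t)\ge\mathbb E[\ell(D_t/h)\mid\mathcal F_t]-\kappa .
$$

This uses no independence between $y_t$ and $i_t$. So $X_t=\ell(D_t/h)-\kappa-\bar q_t(u_t)$ has nonpositive conditional mean.

A margin is at most $B$, so $-1\le\ell(D_t/h)-\kappa\le B$ and $|X_t|\le2B$. By Azuma's inequality, $\sum_{t\le T}X_t\le2B\sqrt{2T\log(1/\delta)}$ with probability at least $1-\delta$. Adding (6) proves the proposition. ∎

*Proof of Theorem 3.* Set

$$
s=\lceil3/\varepsilon\rceil,\qquad h=\sigma/s,\qquad r=s+1,\qquad n=\lceil R/h\rceil,\qquad M=\lceil4/\gamma\rceil,
$$

$$
\Lambda=128\cdot4^M/\gamma,\qquad N=6M+4+\big\lceil\log_2\big(48\Lambda(r+3)^2\big)\big\rceil .
$$

Fix $Q$. Let $L_Q=\mathcal C_{k+1}(Q)$ and $D(u)=\mathrm{dist}(u,L_Q)$. Apply Lemmas 2 and 3 to the anchors $\mathcal C=\mathcal C_M(Q)$, obtaining $U_i$, $H_i$, $S$, $E_z$ and $p_z$. Let $\mathcal Z=\{z\in\mathcal Y:D(z)>r+1\}$. For $z\in\mathcal Z$ define

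$$
P_z(u,y)=\frac{p_z(u)}{S(z)}\Big(2\sum_iH_i(u)\mathbf 1\{y\in U_i\}+S(u)\mathbf 1\{|y-z|\le r+1\}\Big),\qquad V_z(u)=\frac{p_z(u)S(u)}{S(z)} .
$$

The certificate is

$$
P_Q=\Lambda\sum_{z\in\mathcal Z}D(z)^2P_z .
$$

**Step 1: the margin of one term.** By Lemma 1, $Q(U_i)\le1/M$. The interval $[z-r-1,z+r+1]$ misses $L_Q$, so it has probability at most $1/(k+1)$. Hence

$$
\sum_yQ(y)P_z(u,y)\le\Big(\frac2M+\frac1{k+1}\Big)V_z(u)\le\Big(\alpha-\frac\gamma2\Big)V_z(u).
$$

Now suppose that $u\notin E_z$ and $|y-u|\le r$. At least one of the following holds.

- $\mathrm{dist}(u,\mathcal C)>r$. Then $u$ and $y$ lie in the same gap $U_i$, and $2H_i(u)\ge S(u)$ by Lemma 2(a).
- $|u-z|\le1$. Then $|y-z|\le r+1$.

In either case $P_z(u,y)\ge V_z(u)$. For $u\in E_z$ we use only $P_z\ge0$. Therefore

$$
\mathcal M_Q[P_z](u)\ge\frac\gamma2V_z(u)-V_z(u)\mathbf 1\{u\in E_z\}.
$$

The margin is superadditive and positively homogeneous in $P$. So, for $u\in[-n,n]$,

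$$
\mathcal M_Q[P_Q](u)\ge\frac{\Lambda\gamma}2\sum_{z\in\mathcal Z}D(z)^2V_z(u)-\Lambda\sum_{z\in\mathcal Z:\,u\in E_z}D(z)^2V_z(u). \tag{7}
$$

**Step 2: the positive term.** Suppose $D(u)>r+2$, and let $z\in\mathcal Y$ be nearest to $u$. Then $z\in\mathcal Z$ and $D(z)\ge D(u)/2$. Lemmas 2(b) and 3(a) give $V_z(u)\ge1/(8\cdot4^M)$. By the choice of $\Lambda$, the first term of (7) is thus at least

$$
2D(u)^2\,\mathbf 1\{D(u)>r+2\}.
$$

**Step 3: the negative term.** Write $\bar\Delta_z=\max(2,|u-z|)$, so that $1+2|u-z|\le\bar\Delta_z^3$. If $u\in E_z$, then Lemmas 2(b) and 3(b) give

$$
V_z(u)\le8\bar\Delta_z^{\,6M-N}\le\frac{\bar\Delta_z^{-4}}{6\Lambda(r+3)^2}.
$$

Also $D(z)^2\le2(D(u)^2+1)\bar\Delta_z^2$ and $\sum_{z\in\mathbb Z}\bar\Delta_z^{-2}\le3$. The term subtracted in (7) is therefore at most $(D(u)^2+1)/(r+3)^2$. This is at most $1$ when $D(u)\le r+2$, and at most $D(u)^2$ otherwise. Together with Step 2,

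$$
\mathcal M_Q[P_Q](u)\ge D(u)^2\,\mathbf 1\{D(u)>r+2\}-1 .
$$

We have a certificate with slack $1$ for the loss $\ell(a)=a^2\mathbf 1\{a>r+2\}$.

**Step 4: degree and height.** The degree is at most

$$
m=N(2K+1)^M+2M\le(2/\varepsilon)^{O(1/\gamma)},
$$

where $K=2(6r)^6$. We have $P_z\le3V_z$, $D(z)\le2n$ and $|\mathcal Z|\le2n+1$. By Lemmas 2(b) and 3(c), we may take

$$
B=24\Lambda\,(2n+1)(2n)^{m+2}(1+4n)^{2M}\le(2n)^{O(m)} .
$$

The list and the coefficients of all the $P_Q(\cdot,y)$ can be computed in $\mathrm{poly}(k,n,m)$ operations.

**Step 5: conclusion.** By Proposition 2, with probability at least $1-\delta$,

$$
\sum_{t=1}^T\ell(D_t/h)\le T+6\cdot4^mB\sqrt{T\log(e/\delta)}\le2T+9\cdot16^mB^2\log(e/\delta).
$$

Multiply by $h^2\le\varepsilon^2\sigma^2/9$. Since $(r+2)h\le(1+\varepsilon)\sigma$ and $2n\le(2R/\sigma)^{\log_2(4s)}$, we obtain (3) with $C=O(m\log s)$. The remaining rounds contribute at most $(1+\varepsilon)^2\sigma^2T$, and $(1+\varepsilon)^2+\varepsilon^2\le1+4\varepsilon$. This gives (4). ∎

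*Proof of Corollary 4.* In both cases $\mathbb P(|\xi_t|>\sigma\mid\mathcal F_t)\le\gamma_0/2$. So Condition 2 holds with $\alpha=1-\eta-\gamma_0/2$, for which $\gamma=\gamma_0/2>0$. Apply Theorem 3 with $\varepsilon=1/4$. ∎

*Proof of Theorem 5.* Set

$$
\tau_0=\frac{\gamma(\varepsilon/4)^{2k}}{3(k+1)^3},\qquad\chi=\frac{\gamma\tau_0}3,\qquad n=\Big\lceil\frac{24k}{\chi\varepsilon^2}\Big\rceil,\qquad h=\frac Rn,\qquad r=2,\qquad\lambda=\frac{2k}n .
$$

For a large universal $c_0$, both $n$ and $12\cdot16^k/(\chi\varepsilon^2)$ are at most $W$. In particular $\sigma\le h$, so $r=2$ is admissible. Define

$$
V(u)=(k+1)^{-1/2}\big(1,u/n,\dots,(u/n)^k\big)^\top .
$$

On $[-n,n]$ we have $\|V(u)\|\le1$, and $\|V(u)-V(y)\|\le\lambda$ whenever $|u-y|\le2$. Given $Q$, let $A$ be the matrix of Lemma 4 for the random vector $V(Y)$ with $Y\sim Q$. Put

$$
F(u)=V(u)^\top AV(u),\qquad P_Q(u,y)=\frac{\big(V(u)^\top AV(y)\big)^2}{\lambda+F(y)} .
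$$

**Step 1: the margin.** Since $A\preceq I$, we can write $P_Q(u,y)=\langle V(u),g_y\rangle^2$ with $\|g_y\|\le1$. So $P_Q$ has degree at most $2k$ and height $1$. If $|u-y|\le2$, then

$$
|P_Q(u,y)-P_Q(y,y)|\le2\lambda,\qquad|F(u)-F(y)|\le2\lambda .
$$

Also $P_Q(y,y)=F(y)^2/(\lambda+F(y))\ge F(y)-\lambda$. Hence $P_Q(u,y)\ge F(u)-5\lambda$ for such $y$. On the other hand, Lemma 4 gives

$$
\sum_yQ(y)P_Q(u,y)=V(u)^\top A\,\Sigma(A)\,AV(u)\le(\alpha-\gamma/3)F(u).
$$

Therefore

$$
\mathcal M_Q[P_Q](u)\ge\frac\gamma3F(u)-5\lambda. \tag{8}
$$

**Step 2: the list.** Suppose that $z_0,\dots,z_k\in\mathcal Y$ are pairwise more than $\varepsilon n/2$ apart. Lagrange interpolation gives $V(u)=\sum_il_i(u/n)V(z_i)$, where every coefficient of $l_i$ is at most $(4/\varepsilon)^k$ in absolute value.

By the trace bound in Lemma 4, some diagonal entry $A_{jj}$ is at least $\gamma/3$. Compare the coefficients of $(u/n)^j$ in the interpolation formula, and apply the triangle inequality in the norm defined by $A$. This gives

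$$
\sqrt{\frac\gamma{3(k+1)}}\le(k+1)\Big(\frac4\varepsilon\Big)^k\max_i\sqrt{F(z_i)},
$$

that is, $\max_iF(z_i)\ge\tau_0$.

Let $L_Q$ be a greedily chosen maximal subset of $\{y\in\mathcal Y:F(y)<\tau_0\}$ whose points are pairwise more than $\varepsilon n/2$ apart. If that set is empty, let $L_Q=\{0\}$. By the preceding bound, $|L_Q|\le k$.

Suppose $\mathrm{dist}(u,L_Q)>\varepsilon n$. Since $\varepsilon n\ge1$, a grid point $y$ nearest to $u$ has $\mathrm{dist}(y,L_Q)>\varepsilon n/2$. By maximality $F(y)\ge\tau_0$, and so $F(u)\ge\tau_0-2\lambda$. With (8), we obtain for all $u\in[-n,n]$

$$
\mathcal M_Q[P_Q](u)\ge\chi\,\mathbf 1\{\mathrm{dist}(u,L_Q)>\varepsilon n\}-6\lambda .
$$

This is a certificate with slack $6\lambda\le\chi\varepsilon^2/2$, and it can be evaluated in $\mathrm{poly}(W)$ operations.

**Step 3: conclusion.** By Proposition 2 and the lower bound on $T$, with probability at least $1-\delta$,

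$$
\#\{t\le T:D_t>\varepsilon R\}\le\frac{\varepsilon^2T}2+\frac{6\cdot16^k}\chi\sqrt{T\log(e/\delta)}\le\varepsilon^2T .
$$

Since $D_t\le2R$ in every round, $\mathrm{Reg}_T\le\varepsilon^2R^2T+4\varepsilon^2R^2T$. ∎

### A.4 Proof of Results in Section 4

*Proof of Theorem 6.* Put $m=b-1$, and let $\varphi$ be the standard normal density.

**Step 1: a reproducing kernel with a small envelope.** Let $\psi_0,\psi_1,\dots$ be the Hermite functions. They are orthonormal in $L^2(\mathbb R,dy)$ and satisfy $-\psi_j''+y^2\psi_j=(2j+1)\psi_j$. The first $m+1$ of them span $\{p\varphi:\deg p\le m\}$. Hence $\mathcal K(f,y)=\sum_{j\le m}\psi_j(f)\psi_j(y)$ satisfies

$$
\int\mathcal K(f,y)\,p(f)\varphi(f)\,df=p(y)\varphi(y)\qquad(\deg p\le m). \tag{9}
$$

Let $a=\sqrt{2m+1}$. A function $\psi$ of unit norm in this span has $\|\psi'\|_2^2+\|y\psi\|_2^2\le a^2$. It follows that $\psi(y)^2\le\|\psi\|_2\|\psi'\|_2\le a$. Consequently

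$$
\mathcal K(y,y)\le a,\qquad\int\mathcal K(y,y)(1+y^2/a^2)\,dy\le2b .
$$

By Cauchy–Schwarz and $\int(1+y^2/a^2)^{-1}dy=\pi a$,

$$
Z:=\int\sqrt{a\,\mathcal K(y,y)}\,dy\le a\sqrt{2\pi b}\le4b .
$$

The density $\pi_0(y)=\sqrt{a\,\mathcal K(y,y)}/Z$ is positive everywhere, and $|\mathcal K(f,y)|\le Z\pi_0(y)$ for all $f$ and $y$.

**Step 2: the outlier law.** Let $\omega(f)=\int\mathcal K(f,y)\,dy$, so that $|\omega|\le Z$. Define

$$
o_f(y)=\big(1-\alpha+\alpha\omega(f)\big)\pi_0(y)-\alpha\mathcal K(f,y).
$$

Since $\alpha(1+2Z)\le9\alpha b\le1$, we have $0\le o_f\le2\pi_0$. Also $\int o_f=1-\alpha$.

To define $\mathbb P_v$, draw $x\sim N(0,I_d)$ and put $f=\langle v,x\rangle$. Draw $y^0$ from $\alpha\delta_f+o_f(y)\,dy$, and set $y=y^0+\xi$ with $\xi$ independent. This law has the stated mixture form.

Let $\deg p\le m$ and let $g$ be bounded. Integrating (9) over $y$ gives $\mathbb E[p(f)\omega(f)]=\mathbb Ep(f)$. Using (9) again,

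$$
\mathbb E[p(f)g(y^0)]=\alpha\int pg\varphi+\mathbb Ep(f)\int g\pi_0-\alpha\int pg\varphi=\mathbb Ep(f)\int g\pi_0 .
$$

Thus $\mathbb E[p(f)\mid y^0]=\mathbb Ep(f)$, and hence $\mathbb E[p(f)\mid y]=\mathbb Ep(f)$.

The marginal density $\pi_1$ of $y$ is the convolution of $\pi_0$ with the noise law. It is positive and does not depend on $v$. Let $\mathbb P_0$ be the law under which $x\sim N(0,I_d)$ and $y\sim\pi_1$ are independent.

**Step 3: a single query.** Let $\mathsf h_j$ be the orthonormal Hermite polynomials for $\varphi$, and put $\mathsf h_{j,v}(x)=\mathsf h_j(\langle v,x\rangle)$. In $L^2(N(0,I_d))$ they satisfy $\langle\mathsf h_{j,v},\mathsf h_{j,v'}\rangle=\langle v,v'\rangle^j$.

For fixed $y$, the conditional density of $y$ given $f$, divided by $\pi_1(y)$, is a bounded function of $f$. Its Hermite coefficients are $c_j(y)=\mathbb E[\mathsf h_j(f)\mid y]$. By Step 2, $c_j=0$ almost everywhere for $1\le j<b$. Since $f$ is exactly Gaussian, $\mathbb E|c_j(y)|\le1$ for all $j$. For a query $\phi$, Parseval's identity at each $y$ gives

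$$
\mathrm{err}(v):=\mathbb E_{\mathbb P_v}\phi-\mathbb E_{\mathbb P_0}\phi=\mathbb E_{y\sim\pi_1}\sum_{j\ge b}c_j(y)\,\langle\phi(\cdot,y),\mathsf h_{j,v}\rangle .
$$

Let $\tau=5d^{-b/8}$ and $\mathcal B=\{v:|\mathrm{err}(v)|>\tau\}$. We claim that $\mathcal B$ has uniform measure less than $e^{-\sqrt d/16}$ on the sphere.

Suppose not. Draw $v,v'$ independently and uniformly from $\mathcal B$, and put $\rho=\langle v,v'\rangle$. For $g$ of $L^2$ norm at most one, let $\epsilon_v$ be the sign of $\langle g,\mathsf h_{j,v}\rangle$. Then

$$
\mathbb E|\langle g,\mathsf h_{j,v}\rangle|=\big\langle g,\mathbb E[\epsilon_v\mathsf h_{j,v}]\big\rangle\le\big(\mathbb E|\rho|^j\big)^{1/2}.
$$

Now use Tonelli's theorem, followed by Cauchy–Schwarz with the identities $\sum_{i\ge0}\binom{i+2}2^{-1}=2$ and $\sum_{i\ge0}\binom{i+2}2t^i=(1-t)^{-3}$. We get

$$
\tau\le\mathbb E|\mathrm{err}(v)|\le\sum_{j\ge b}\big(\mathbb E|\rho|^j\big)^{1/2}\le\Big(2\,\mathbb E\frac{|\rho|^b}{(1-|\rho|)^3}\Big)^{1/2}. \tag{10}
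$$

Assume $d\ge18$. The event $|\rho|\le d^{-1/4}$ contributes at most $8d^{-b/4}$ to the last expectation. For two unconditioned uniform vectors, the inner product has density at most $\sqrt d\,(1-\rho^2)^{(d-3)/2}$. Conditioning both vectors on $\mathcal B$ multiplies this bound by at most $e^{\sqrt d/8}$. Since $(1-|\rho|)^{-3}\le8(1-\rho^2)^{-3}$, the event $|\rho|>d^{-1/4}$ contributes at most

$$
16\sqrt d\;e^{\sqrt d/8}\,e^{-(d-9)/(2\sqrt d)}\le16\sqrt d\;e^{-\sqrt d/8}.
$$

For $d\ge d_0(\alpha)$ this is at most $d^{-b/4}$. Then (10) gives $\tau\le\sqrt{18}\,d^{-b/8}$, a contradiction. The claim follows.

**Step 4: the algorithm.** Consider an algorithm that makes fewer than $\frac12e^{\sqrt d/16}$ queries, all with tolerance at least $\tau$. Fix its randomness, answer each query with its expectation under $\mathbb P_0$, and draw $v$ uniformly from the sphere. By Step 3, these answers are all valid for $\mathbb P_v$ except with probability less than $1/2$. The output of this run does not depend on $v$. It remains to show that a fixed output succeeds with probability at most $0.16$.

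For task (a), condition on $x$. The density of $\langle v,x\rangle$ is then largest at zero, and the average of this maximum over $x$ is $\varphi(0)<0.4$. Therefore

$$
\mathbb P_{v,x}\Big(\mathrm{dist}(\langle v,x\rangle,\mathcal L(x))\le\frac1{10k}\Big)\le0.08 .
$$

If $\mathcal L$ succeeds for a given $v$, then by Markov's inequality this event has probability more than $1/2$ over $x$. That happens for at most a $0.16$ fraction of the vectors $v$.

For task (b), $\|w-v\|\le1/2$ implies $\langle v,w/\|w\|\rangle\ge\sqrt3/2$. For fixed $w$, this spherical cap has measure at most $e^{-3d/8}$. A fixed list therefore succeeds with probability at most $e^{-d/8}<0.16$.

In both cases, the success probability averaged over $v$ and the algorithm's randomness is less than $0.5+0.16<2/3$. So the algorithm fails the requirement for some $v$. ∎
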